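# Splitting the Reverse Jensen Inequality: Optimal Two-Sample Bounds and the Position of the Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Struski et al. (2023) bound the variational gap by an expectation over two independent copies $X,Y$ of a random variable. We ask for the best bounds that two copies can give. For a concave function with convex derivative, their bound splits into the contributions of the events $\{Y>X\}$ and $\{Y<X\}$. We prove that the first part alone is an upper bound, that the second is a lower bound, and that each is optimal for all distributions at once. The inequalities extend to random matrices, mutual information, and the Holevo quantity. For means of $k$ importance weights, the new upper bound, once finite, recovers the IWAE gap with vanishing relative error, even under infinite variance. We also locate the evidence in the original interval. Its relative position tends to $1/\alpha$, with $1<\alpha\le2$, exactly when the weights are attracted to a stable law of index $\alpha$.

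## 1 INTRODUCTION

Variational methods replace a quantity $f(\mathbb EX)$, with $f$ concave, by the more tractable $\mathbb Ef(X)$. The loss is the variational gap
$$\Delta=f(\mathbb EX)-\mathbb Ef(X).$$
In a variational autoencoder (Kingma and Welling, 2013), $f=\log$ and $X=p(x,z)/q(z|x)$ with $z\sim q(\cdot|x)$. The two terms are then the evidence and the ELBO. Replacing $X$ by the mean $\bar X_k$ of $k$ independent copies gives the IW-ELBO of Burda et al. (2015).

Let $Y$ be an independent copy of $X$, and let $D(y,x)=f(x)+f'(x)(y-x)-f(y)\ge0$. Struski et al. (2023) build on the inequality
$$\Delta\le W,\qquad W=\mathbb E\big((Y-X)f'(X)\big)=\mathbb ED(Y,X).\tag{1}$$
This bound is *additive*: it is a plain expectation, so it has an unbiased estimator. For $f=\log$ they sharpen it to $\Delta\le\log(1+W)$ and apply it to $\bar X_k$. They propose the midpoint of the resulting interval as an estimate of the evidence.

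Is (1) the best additive bound available from two samples? We show that it is the *sum* of the best upper bound and the best lower bound:
$$\underbrace{\mathbb E\big(D(Y,X);\,Y<X\big)}_{\Delta^-}\ \le\ \Delta\ \le\ \underbrace{\mathbb E\big(D(Y,X);\,Y>X\big)}_{\Delta^+}.\tag{2}$$
For example, take $f=\log$ and $X$ uniform on $\{1/2,3/2\}$. Then $\Delta\approx0.144$, and the interval $[0,W]\approx[0,0.333]$ shrinks to about $[0.108,0.225]$.

**Table 1.** Limit as $k\to\infty$ of the signed error divided by the IWAE gap, for weights attracted to a stable law of index $\alpha\in(1,2]$. Finite variance gives $\alpha=2$. The entries follow from Theorems 5 and 6 and Remark 3.

| Approximation of the evidence | Limit |
|---|---|
| IW-ELBO | $-1$ |
| Upper bound of Struski et al. | $\alpha-1$ |
| Midpoint of these two | $\alpha/2-1$ |
| Taylor upper bound of any fixed order (Mazur et al., 2025) | $\liminf>0$ if $\alpha<2$ |
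| Lower bound in (2) | $\alpha-2$ |
| **Upper bound in (2)** | $\mathbf 0$ |

The results of this paper are the following:

- we prove (2), with exact remainders, for every concave $f$ with convex derivative and for Hermitian random matrices of any size;
- we show that, for real variables, (2) dominates every two-sample additive bound that is exact on constants;
- for $f=\log$ we obtain $\Delta\le\log(1+\Delta^+)$, and prove that this bound is asymptotically exact under importance sampling, assuming no positive moment beyond the mean;
- we determine all possible limits of the position of the evidence, and which distributions produce each of them.

## 2 RELATED WORK

Inequality (1) goes back to Dragomir and Ionescu (1994). Liao and Berg (2019) bound the gap by multiples of the variance, with coefficients that depend on the mean and the support. Mazur et al. (2025) extend (1) by Taylor expansions of higher order. Their upper bounds need more than two copies to be additive, and their lower bounds contain negative powers of the unknown mean. Ivanov et al. (2026) use a tangent upper bound to evaluate diffusion language models.

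The closest work is that of Struski et al. (2023). They justify the midpoint for variables confined to a small neighborhood of their mean, and for log-normal variables. The asymptotics $\operatorname{Var}X/(2k(\mathbb EX)^2)$ of the IWAE gap were established by Maddison et al. (2017) and Domke and Sheldon (2018), assuming more than two moments. Nowozin (2018) cancels this term with a jackknife, which gives up the guarantee of a bound. Daudel et al. (2023) study the high-dimensional regime in which one weight dominates. Tail indices of weights are routinely estimated as a diagnostic (Vehtari et al., 2024).

Pairwise bounds also occur outside variational inference. For the entropy, (1) is the average pairwise Kullback–Leibler bound on mutual information, used in Fano's method and known as CLUB (Cheng et al., 2020). It also underlies the symmetrized modified log-Sobolev inequality (Boucheron et al., 2013, Chapter 6). Maurer (2012, 2021) obtains sharper one-sided quadratic entropy bounds through thermal variances. These are the nearest relatives of (2) known to us.

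We borrow three tools. They are the spectral weights of Nussbaum and Szkoła (2009), the relative entropy formula of Frenkel (2023), and the Laplace representation of the logarithm, as used by Derrida (1981).

## 3 THEORETICAL STUDY

The first subsection proves the splitting inequality and its optimality. The second gives further forms for the log-determinant, the entropy, and the logarithm. The third applies the upper bound to importance sampling, and the fourth locates the evidence. Throughout, $Y$ is an independent copy of $X$.

### 3.1 Splitting the Bound

Let $f$ be concave and $C^1$ on an open interval $I$. Let $X$ be a random Hermitian $d\times d$ matrix with spectrum in $I$. Assume that $X$, $f(X)$, $f'(X)$ and $Xf'(X)$ are integrable, and put $M=\mathbb EX$. Readers interested only in the evidence may take $d=1$.

For spectral decompositions $x=\sum_ix_iP_i$ and $y=\sum_jy_jQ_j$, and a function $G$ of two real variables, write
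$$G[y,x]=\sum_{i,j}G(y_j,x_i)\operatorname{tr}(P_iQ_j).$$
The weights $\operatorname{tr}(P_iQ_j)$ are nonnegative. If $G(y,x)=g(y)h(x)$, then $G[y,x]=\operatorname{tr}(g(y)h(x))$. In particular, $D[y,x]=\operatorname{tr}(f(x)+f'(x)(y-x)-f(y))$.

Set $D^+(y,x)=D(y,x)\mathbf 1_{y>x}$ and $D^-(y,x)=D(y,x)\mathbf 1_{y<x}$, and define
$$\Delta=\operatorname{tr}f(M)-\mathbb E\operatorname{tr}f(X),\qquad\Delta^\pm=\mathbb ED^\pm[Y,X],\qquad W=\mathbb ED[Y,X]=\Delta^++\Delta^-.$$
Direct expansion gives $\mathbb ED[X,M]=\Delta$ and $\mathbb ED[M,X]=W-\Delta$. Hence
$$2\Delta-W=\mathbb E\big(D[X,M]-D[M,X]\big).\tag{3}$$

**Theorem 1.** *If $f'$ is convex, then $\Delta^-\le\Delta\le\Delta^+$. More precisely, let the measure $\nu\ge0$ be the second derivative of $f'$, and put*
$$R(y,x)=\int(y-t)_+(t-x)_+\,\nu(dt),\qquad H_t=\mathbb E(X-t)_+-(M-t)_+,\qquad J=\frac12\int\operatorname{tr}(H_t^2)\,\nu(dt).$$
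*Then*
$$\Delta^+-\Delta=\mathbb ER[M,X]+J,\qquad\Delta-\Delta^-=\mathbb ER[X,M]+J.\tag{4}$$

*Proof.* For real $x<y$ we have
$$D(y,x)-D(x,y)=(y-x)\big(f'(x)+f'(y)\big)-2\int_x^yf'(u)\,du.\tag{5}$$
The right-hand side is linear in $f'$ and vanishes when $f'$ is affine. For $f'(u)=(u-t)_+$ with $x<t<y$, it equals $(y-t)(t-x)$. On $[x,y]$, the function $f'$ is an affine function plus the $\nu$-integral of these functions. So (5) equals $R(y,x)$.

Also $R(y,x)=0$ for $y\le x$. Therefore, for all $x,y\in I$,
$$R(y,x)=D^+(y,x)-D^-(x,y),\qquad R(y,x)-R(x,y)=D(y,x)-D(x,y).$$
By exchangeability, the first identity gives $\mathbb ER[Y,X]=\Delta^+-\Delta^-$. The second, together with (3), gives
$$2\Delta-\Delta^+-\Delta^-=\mathbb ER[X,M]-\mathbb ER[M,X].\tag{6}$$
All these expectations are finite, since $0\le R\le D$.

Put $A_t=\mathbb E(X-t)_+$ and $B_t=\mathbb E(t-X)_+$. Since $A_t-B_t=M-t$, we can write $H_t$ in two ways:
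$$H_t=A_t-(M-t)_+=B_t-(t-M)_+.$$
Multiply the two expressions and use $(M-t)_+(t-M)_+=0$. This yields
$$\operatorname{tr}(A_tB_t)=\operatorname{tr}\big(A_t(t-M)_+\big)+\operatorname{tr}\big((M-t)_+B_t\big)+\operatorname{tr}(H_t^2).$$
Every term is nonnegative. Integrating against $\nu$, and using independence on the left, we obtain
$$\Delta^+-\Delta^-=\mathbb ER[X,M]+\mathbb ER[M,X]+2J.\tag{7}$$
The sum and the difference of (6) and (7) give (4). ∎

Now let $d=1$. Call $F:I^2\to\mathbb R$ an *upper kernel* if $F(x,x)=f(x)$ for all $x$, and $\mathbb EF(X,Y)\ge f(\mathbb EX)$ for every two-valued $X$. Define a *lower kernel* by the reverse inequality. The condition on the diagonal says that the bound is exact when the encoder equals the posterior. One might expect different kernels to be best for different distributions, but a single kernel is best for all of them.

**Theorem 2.** *Let $d=1$, and let $F(X,Y)$ be integrable.*

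*(a) If $F$ is an upper kernel, then $\mathbb EF(X,Y)\ge\mathbb Ef(X)+\Delta^+$.*

*(b) If $F$ is a lower kernel, then $\mathbb EF(X,Y)\le\mathbb Ef(X)+\Delta^-$.*

*(c) The inequality $\Delta\le\Delta^+$ holds for all two-valued $X$ only if $f'$ is convex.*

*Proof.* Let $F$ be an upper kernel, and fix $x\ne y$. Test $F$ on a variable equal to $y$ with probability $p$ and to $x$ otherwise. Equality holds at $p=0$, so comparing derivatives there gives $F(x,y)+F(y,x)-2f(x)\ge f'(x)(y-x)$. Equivalently,
$$F(x,y)+F(y,x)\ge f(x)+f(y)+D(y,x).\tag{8}$$
For a general $X$, integrate (8) over $\{Y>X\}$ and add the contribution of $\{Y=X\}$. This proves (a). For a lower kernel, (8) is reversed, and integrating over $\{Y<X\}$ proves (b).

In (c), the function $F(x,y)=f(x)+D^+(y,x)$ is an upper kernel. Applying (8) with $x$ and $y$ interchanged shows that (5) is nonnegative for all $x<y$. A continuous nonconvex function lies strictly above its chord on the interior of some interval. On that interval (5) would be negative. ∎

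**Remark 1.** The function $f((x+y)/2)$ is a lower kernel. Thus the lower bound in (2), applied to $\bar X_k$, is at least as tight as the IW-ELBO computed from all $2k$ weights.

### 3.2 Improved Bounds for Particular Functions

We will use the functions
$$\ell(y)=y-\log(1+y),\qquad w(y)=\frac{y^2}{1+y}=y\ell'(y),\qquad r(\mu)=\int_1^{\max(\mu,1)}(1-1/u)^2\,du.$$
For $f=\log$ and $d=1$, we have $D(y,x)=\ell(y/x-1)$ and $R(y,x)=r(y/x)$.

For the log-determinant and the entropy, $W$ can be split in a second way. This splitting agrees with Theorem 1 for commuting matrices. Its advantage is that the two bounds differ by $O(\varepsilon^3)$ when $X$ stays within $\varepsilon$ of any fixed positive definite matrix.

**Theorem 3.** *(a) Let $X$ be positive definite, with $X$ and $X^{-1}$ integrable. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $X^{-1}Y$. Then*
$$\mathbb E\sum_{\mu_i<1}\ell(\mu_i-1)\ \le\ \log\det\mathbb EX-\mathbb E\log\det X\ \le\ \mathbb E\sum_{\mu_i>1}\ell(\mu_i-1).$$

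*(b) Let $X$ take finitely many values among the density matrices. Its Holevo quantity $\chi=\mathbb E\operatorname{tr}(X\log X)-\operatorname{tr}(M\log M)$ satisfies*
$$\mathbb E\int_1^\infty\operatorname{tr}(Y-\gamma X)_+\frac{d\gamma}{\gamma^2}\ \le\ \chi\ \le\ \mathbb E\int_1^\infty\operatorname{tr}(Y-\gamma X)_+\frac{d\gamma}{\gamma}.$$

*Proof.* Suppose that $S(y,x)\ge0$ is convex in each argument and that $S(y,x)-S(x,y)=D[y,x]-D[x,y]$. By Jensen's inequality, both $\mathbb ES(X,M)$ and $\mathbb ES(M,X)$ lie in $[0,\mathbb ES(Y,X)]$. Then (3) gives
$$|2\Delta-W|\le\mathbb ES(Y,X).$$
It therefore suffices to find such an $S$ for which the two claimed bounds have sum $W$ and difference $\mathbb ES(Y,X)$.

(a) For $f=\log$ we have $D[y,x]=\sum_i\ell(\mu_i-1)$, where the $\mu_i$ are the eigenvalues of $x^{-1}y$. Take $S(y,x)=\sum_ir(\mu_i)$. Interchanging $x$ and $y$ inverts the $\mu_i$, and $r(\mu)=\ell(\mu-1)-\ell(1/\mu-1)$ for $\mu\ge1$. These two facts give the required identities.

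The function $r$ is convex and nondecreasing, so $\tilde r(u)=r(1/u)$ is convex too. Traces of convex functions of Hermitian matrices are convex. Hence
$$S(y,x)=\operatorname{tr}r(x^{-1/2}yx^{-1/2})=\operatorname{tr}\tilde r(y^{-1/2}xy^{-1/2})$$
is convex in each argument.

(b) First let the states be invertible. For $f(x)=-x\log x$, we have $\Delta=\chi$, and $D[y,x]$ is the quantum relative entropy. Frenkel's formula, in the form of Hirche and Tomamichel (2024, Corollary 2.3), states that
$$D[y,x]=\int_1^\infty\Big(\gamma^{-1}\operatorname{tr}(y-\gamma x)_++\gamma^{-2}\operatorname{tr}(x-\gamma y)_+\Big)d\gamma.$$
Thus $S(y,x)=\int_1^\infty(\gamma^{-1}-\gamma^{-2})\operatorname{tr}(y-\gamma x)_+\,d\gamma$ has all the required properties.

For general states, mix each one with the maximally mixed state, giving the latter weight $\varepsilon$. This does not increase $\operatorname{tr}(Y-\gamma X)_+$, which is at most $1$. Now let $\varepsilon\to0$, using continuity of $\chi$ and dominated convergence in the lower bound. ∎

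**Remark 2.** For commuting states, (b) concerns the mutual information of a channel. Let $p$ and $q$ be the output distributions for two independent inputs. Then
$$\mathbb E\sum_{p<q}\Big(p\log\frac pq-p+q\Big)\ \le\ \text{mutual information}\ \le\ \mathbb E\sum_{p>q}\Big(p\log\frac pq-p+q\Big),$$
and CLUB is the sum of the two sides.

Similarly, let $Z,Z'$ be bounded, independent and identically distributed. Theorem 1 gives $\operatorname{Ent}(e^Z)\le\mathbb E\big(e^Z\phi(-(Z-Z')_+)\big)$ with $\phi(u)=e^u-1-u$. The classical symmetrized inequality has $u(e^u-1)$ in place of $\phi(u)$, which is twice as large to leading order near zero.

From now on, $d=1$ and $f=\log$. The splitting also improves the logarithmic bound $\Delta\le\log(1+W)$.

**Theorem 4.** *If $X>0$, and $X$ and $1/X$ are integrable, then*
$$\Delta\le\log(1+\Delta^+)=\log(1+W-\Delta^-).$$

*Proof.* Put $m(t)=\mathbb E\min(X,t)$ and $g(t)=\exp\mathbb E\log\min(X,t)$. These functions are locally Lipschitz on $(0,\infty)$. Almost everywhere, $m'=\mathbb P(Y>t)$ and $g'/g=\mathbb P(Y>t)/t$. By dominated convergence, $m/g$ tends to $1$ as $t\to0$ and to $e^\Delta$ as $t\to\infty$.

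Jensen's inequality gives $m/g\ge1$ and $1/g\le\mathbb E(1/\min(X,t))$. Hence
$$\Big(\frac mg\Big)'=\mathbb P(Y>t)\Big(\frac1g-\frac m{tg}\Big)\le\mathbb P(Y>t)\,\mathbb E\Big(\frac1X-\frac1t\Big)_+.$$
Integration yields
$$e^\Delta-1\le\mathbb E\Big(\int_X^Y\Big(\frac1X-\frac1t\Big)dt;\ Y>X\Big)=\Delta^+.\qquad∎$$

The improvement is strict for every nonconstant $X$, because then $\Delta^->0$. As in Struski et al. (2023), each real $C$ gives an additive version, $\Delta\le C-1+e^{-C}(1+\Delta^+)$.

The logarithm is sharp. Let $X=u/p$ with probability $p$, and $X=1$ otherwise. As $p\to0$, we have $\Delta^+\to u$ and $\Delta\to\log(1+u)$.

### 3.3 Recovering the Variational Gap

Let $X$ be positive, integrable and nonconstant. Write $\Delta_k$, $\Delta_k^\pm$ and $W_k$ for the quantities associated with $\bar X_k$. They are scale invariant, so we normalize $\mathbb EX=1$ and put $\xi=X-1$. Then
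$$\Delta_k=\mathbb E\ell(\bar X_k-1),\qquad W_k=\mathbb Ew(\bar X_k-1)=\mathbb E\bar X_k^{-1}-1.$$
The sequence $W_k$ is nonincreasing, by Jensen's inequality applied to leave-one-out means.

We compare these quantities with expectations involving a single weight. For $t\ge2$, let
$$\delta(t)=t\,\mathbb E\ell(\xi/t),\qquad\omega(t)=t\,\mathbb Ew(\xi/t)=\mathbb E\frac{\xi^2}{t+\xi}.$$
Since $\xi^2/(t+\xi)\le|\xi|$, we have $\omega(t)\to0$. Also $t\,\omega(t)\ge\mathbb E(\xi^2/(1+|\xi|))>0$.

The ratio $\ell(y)/w(y)$ equals $\int_0^1\frac{u(1+y)}{1+uy}\,du$. For $y\ge-1/t$, the integrand lies between $u(1-1/t)$ and $1$. Hence
$$\tfrac12(1-1/t)\,\omega(t)\le\delta(t)\le\omega(t).\tag{9}$$

Below, $c_K$ denotes a constant that depends only on $K$ and may change between occurrences. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $k\ge7$ and $W_{\lfloor k/7\rfloor}\le K$. Then*
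$$0\le\Delta_k-\delta(k)\le c_K\,\omega(k)^2,\qquad0\le W_k-\omega(k)\le c_K\,\omega(k)^2,\tag{10}$$
$$\mathbb E\frac{(1-\bar X_k)_+^3}{\bar X_k}\le c_K\big(\omega(k)^{3/2}+k^{-3}\big).\tag{11}$$

The term $\mathbb ER[M,X]$ in (4) involves only values *below* the mean. Averages of positive variables have light lower tails, however heavy their upper tails are. This is the reason for the next result.

**Theorem 5.** *If $k\ge7$ and $W_{\lfloor k/7\rfloor}\le K$, then*
$$\Delta_k\le\log(1+\Delta_k^+)\le\Delta_k^+\le\Delta_k+c_K\big(W_k^{3/2}+k^{-3}\big).$$
*Consequently, if $W_j<\infty$ for some $j$, then $\Delta_k^+/\Delta_k\to1$.*

The last hypothesis says only that the upper bound of Struski et al. is finite for some sample size.

*Proof.* The first inequality is Theorem 4. For the last, apply (4) to $\bar X_k$, with $M=1$ and $\nu(dt)=2t^{-3}dt$:
$$\Delta_k^+-\Delta_k=\mathbb E\,r(1/\bar X_k)+\int_0^\infty H_t^2\,t^{-3}\,dt.$$
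The definition of $r$ gives $r(1/x)\le(1-x)_+^3/x$. So the first term is bounded by (11), in which $\omega(k)\le W_k$.

For the second term, $H_t=\mathbb E(t-\bar X_k)_+$ when $t\le1$, and $H_t=\mathbb E(\bar X_k-t)_+$ when $t\ge1$. In both cases,
$$H_t/t\le H_1=\mathbb E(1-\bar X_k)_+\le\sqrt{W_k},$$
where the last step uses $(1-x)_+^2\le w(x-1)$. Taylor's formula $\ell(x-1)=\int_1^x(x-t)t^{-2}dt$ gives $\int H_t\,t^{-2}dt=\Delta_k$. The second term is therefore at most $\sqrt{W_k}\,\Delta_k\le W_k^{3/2}$.

Finally, fix $X$ with $W_j<\infty$. By (9) and (10), both $\Delta_k$ and $W_k$ are of exact order $\omega(k)$. Since $\omega(k)\to0$ and $1/k=O(\omega(k))$, the error is $o(\Delta_k)$. ∎

### 3.4 Position of the Evidence

The interval of Struski et al. starts at $\mathbb E\log\bar X_k$ and has length $\log(1+W_k)$. The relative position of the evidence in it is
$$\lambda_k=\frac{\Delta_k}{\log(1+W_k)}\in(0,1].$$

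**Theorem 6.** *If $k\ge7$ and $W_{\lfloor k/7\rfloor}\le K$, then $\lambda_k\ge\frac12-\frac1{2k}-c_KW_k$. If $W_j<\infty$ for some $j$, then:*

*(a) every limit point of $\lambda_k$ lies in $[1/2,1]$;*

*(b) for $1<\alpha\le2$, we have $\lambda_k\to1/\alpha$ if and only if $X$ is in the domain of attraction of a stable law of index $\alpha$;*

*(c) $\lambda_k\to1$ if and only if $T(x)=\mathbb E(\xi;\,\xi>x)$ is slowly varying.*

*Proof.* By (10), $\lambda_k\ge\Delta_k/W_k\ge\delta(k)/(\omega(k)+c_K\omega(k)^2)$. Together with (9), this gives the first claim. Part (a) follows because $W_k\to0$. Also by (10),
$$\lambda_k-\delta(k)/\omega(k)\to0.$$

Since $\frac d{du}\ell(\xi/u)=-w(\xi/u)/u$, Tonelli's theorem gives
$$\delta(t)=t\int_t^\infty\omega(u)\,u^{-2}\,du.\tag{12}$$
For $t\in[k,k+1]$ we have $1-1/k\le\omega(t)/\omega(k)\le1$. By (9) and (12), we also have $-3/t\le(\log\delta)'(t)\le0$. Hence $\delta/\omega$ converges along the integers exactly when it converges along the reals.

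We use three classical results. The first two are in Bingham et al. (1987), as Theorems 1.5.11 and 1.6.1, and Theorem 1.7.4. The third is in Feller (1971, Section XVII.5).

1. For positive functions related by (12), and $\alpha>0$, we have $\omega(t)/\delta(t)\to\alpha$ if and only if $\omega$ is regularly varying with index $1-\alpha$.
2. Let $U$ be nondecreasing with $U(0-)=0$, and let $0<\sigma\le\beta$. Then $\int_0^\infty(t+x)^{-\beta}dU(x)$ is regularly varying with index $-\sigma$ if and only if $U$ is regularly varying with index $\beta-\sigma$. In that case the integral is of exact order $t^{-\beta}U(t)$.
3. A nonconstant centered variable that is bounded below is attracted to a stable law of index $\alpha$ if and only if its truncated second moment $U$ is regularly varying with index $2-\alpha$. In that case $x^2\mathbb P(\xi>x)/U(x)\to(2-\alpha)/\alpha$.

By the first result, $\lambda_k\to1/\alpha$ exactly when $\omega$ is regularly varying with index $1-\alpha$.

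For (b), write $\omega(t+1)=\int(t+x)^{-1}dU(x)$ with $U(x)=\mathbb E(\xi^2;\,X\le x)$. For $x\ge2$, this is the second moment of $\xi$ truncated at $x-1$. Apply the second result with $\beta=1$ and $\sigma=\alpha-1$, and then the third.

For (c), write $\omega(t)=t\int_0^\infty(t+x)^{-2}T(x)\,dx+O(1/t)$. By the second result with $\beta=2$ and $\sigma=1$, the function $\omega$ is slowly varying exactly when $\int_0^xT$ is regularly varying with index $1$. As $T$ is monotone, this is equivalent to slow variation of $T$ (Bingham et al., 1987, Theorems 1.5.11 and 1.7.2). ∎

Thus the midpoint rule is asymptotically correct precisely on the Gaussian domain of attraction. For Pareto-type weights with shape parameter $\kappa<1$, the limiting position is $\max(1/2,\kappa)$. This $\kappa$ is the parameter estimated by the diagnostic $\hat k$ of Vehtari et al. (2024).

**Remark 3.** When $1<\alpha<2$, no Taylor bound of fixed order has the property in Theorem 5. The upper bound of odd order $n$ in Mazur et al. (2025), applied to $\bar X_k$, exceeds the evidence by $\mathbb Eh_n(\bar X_k)$, where
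$$h_n(x)=\log x-\sum_{i=1}^n\frac{(1-1/x)^i}i=\int_0^{1-1/x}\frac{u^n}{1-u}\,du.$$
This function is nonnegative, and it increases on $[1,\infty)$. Therefore
$$\mathbb Eh_n(\bar X_k)\ge h_n(2)\,\mathbb P\Big(\max_{i\le k}X_i>2k\Big)\sim h_n(2)\,k\,\mathbb P(X>2k).$$
By the results quoted above, $k\,\mathbb P(X>2k)\asymp U(k)/k\asymp\omega(k)\asymp\Delta_k$. The excess thus remains at least a fixed fraction of the gap.

## 4 CASE STUDIES

**Gamma Weights.** If $X$ has a Gamma distribution with shape $a$, then $\bar X_k$ has shape $ka$. For $ka=2$ we have $W_k=1$ and $\mathbb P(\bar Y_k/\bar X_k>u)=(1+3u)/(1+u)^3$. Hence
$$\Delta_k^+=\int_1^\infty\Big(1-\frac1u\Big)\frac{1+3u}{(1+u)^3}\,du=\frac32-\log2.$$
Theorems 1 and 4 reduce the interval for the gap from about $[0,0.693]$ to $[0.193,0.592]$. The true gap is about $0.270$.

For $ka\le1$, both $W_k$ and $\Delta_k^+$ are infinite. By (8), no upper kernel then has a finite expectation. So the blow-up that Struski et al. observed in this example cannot be removed by choosing another kernel.

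**A Factorized Gaussian Encoder.** Let the posterior be bivariate normal with zero mean, unit variances and correlation $\rho\in(0,1)$. The factorized Gaussian encoder that maximizes the ELBO is $\mathcal N(0,(1-\rho^2)I_2)$. Its normalized weight is
$$X=\sqrt{1-\rho^2}\,\exp(\rho\,G_1G_2),$$
with $G_1,G_2$ independent standard normal variables. We have $\Delta_1=-\frac12\log(1-\rho^2)$ and $1+W_1=1/(1-\rho^2)$. So $\lambda_1=1/2$, and the midpoint is exact for one sample.

However, $\mathbb P(G_1G_2>u)\sim e^{-u}/\sqrt{2\pi u}$, so $\mathbb P(X>x)$ is regularly varying with index $-1/\rho$. Theorem 6 gives
$$\lambda_k\to\max(1/2,\rho).$$
At $\rho=0.9$, the midpoint asymptotically falls short by $4/9$ of the gap, while the upper end of the interval overshoots by only $1/9$. The relative error of the new upper bound tends to zero.

## 5 CONCLUSION

For concave functions with convex derivative, two independent samples admit a best additive upper bound and a best additive lower bound on the variational gap. They are the two parts of the known bound (1). Under importance sampling, the upper part captures the whole gap to first order, for light and heavy tails alike. The evidence lies asymptotically in the upper half of the original interval, at a position determined by the tail of the weights.

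**Limitation.** These are bounds in expectation, and their Monte Carlo estimates are not confidence bounds. Optimality is proved among two-sample additive bounds for real variables that are exact on constants. Bounds that use more copies, or the individual weights inside $\bar X_k$, can be tighter. We report no experiments on trained models, where the asymptotic regime may require very large $k$.

**Societal Impact.** The work is theoretical, and we see no direct societal risk in it.

## A MISSING PROOFS

*Proof of Lemma 1.* Write $\omega=\omega(k)$, $j=\lfloor k/7\rfloor$, and $B=(X_1+\dots+X_{k-2})/k\le\bar X_k$.

*Inverse moments.* We have $5j\le k-2$ and $k\le13j$. Let $Z_1,\dots,Z_5$ be the means of five disjoint blocks of $j$ weights appearing in $B$. The AM–GM inequality gives $B\ge\frac5{13}(Z_1\cdots Z_5)^{1/5}$. By independence,
$$\mathbb EB^{-5}\le(13/5)^5(1+K)^5.$$
Hence all inverse moments of $B$ and $\bar X_k$ up to order five are at most $c_K$.

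*The Laplace transform of one weight.* For $s>0$, let $\phi_s(y)=e^{-sy}-1+sy\ge0$ and $a(s)=k\,\mathbb E\phi_s(\xi/k)$. Then
$$\mathbb Ee^{-sX/k}=e^{-s/k}\big(1+a(s)/k\big).$$
For $y\ge0$, we have $\phi_s(y)\le\min(sy,s^2y^2/2)\le(s+s^2/2)\,w(y)$. For $-1/k\le y<0$, we have $\phi_s(y)\le\frac12s^2y^2e^{s/k}\le\frac12s^2e^{s/k}w(y)$. Therefore
$$a(s)\le(s+s^2/2)\,e^{s/k}\,\omega.\tag{13}$$

*Proof of (10).* For $y>-1$,
$$w(y)=\int_0^\infty e^{-s}\phi_s(y)\,ds,\qquad\ell(y)=\int_0^\infty e^{-s}\phi_s(y)\,\frac{ds}s.$$
Apply these formulas to $y=\bar X_k-1$ and to $y=\xi/k$. Tonelli's theorem gives
$$W_k-\omega=\int_0^\infty b(s)\,ds,\qquad\Delta_k-\delta(k)=\int_0^\infty b(s)\,\frac{ds}s,$$
where $b(s)=e^{-s}\big((1+a(s)/k)^k-1-a(s)\big)\ge0$. By Taylor's theorem and (13),
$$b(s)\le\tfrac12a(s)^2e^{-s}\big(1+a(s)/k\big)^{k-2}=\tfrac12a(s)^2e^{-2s/k}\,\mathbb Ee^{-sB}\le\tfrac12\omega^2(s+s^2/2)^2\,\mathbb Ee^{-sB}.$$
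For $1\le n\le4$ we have $\int_0^\infty s^n\,\mathbb Ee^{-sB}ds=n!\,\mathbb EB^{-n-1}\le c_K$. This proves (10), and in particular $\omega\le W_k\le K$.

*Proof of (11).* Take $s=\min(k,\omega^{-1/2})$. By (13), $a(s)\le e(\sqrt K+1/2)$. Since $x_+^6\le6!\,s^{-6}e^{sx}$ for all real $x$,
$$\mathbb E(1-\bar X_k)_+^6\le6!\,s^{-6}\big(1+a(s)/k\big)^k\le c_Ks^{-6}.$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E\frac{(1-\bar X_k)_+^3}{\bar X_k}\le\Big(\mathbb E(1-\bar X_k)_+^6\ \mathbb E\bar X_k^{-2}\Big)^{1/2}\le c_Ks^{-3}\le c_K\big(\omega^{3/2}+k^{-3}\big).\qquad∎$$
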